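# The Effective Sample Size of a Stationary Markov Chain for Rademacher Complexity Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Rademacher complexity bounds for dependent data treat $m$ observations as $m/a$ independent ones, where $a$ is a mixing time. This paper determines how many independent observations a trajectory is actually worth, at a fixed accuracy, for every stationary Markov chain on a standard Borel space. Start the chain from the empirical distribution of the sample $S$, run it for a geometric time with mean $a$, and let $\widehat\beta_S(a)$ be its total variation distance to stationarity. We prove that every countable class of $[0,1]$-valued hypotheses with small i.i.d. Rademacher complexity at a large size $m/a$ has generalization gap at most $\widehat\beta_S(a)$. Conversely, some class with small complexity at size $O(m/a)$ has gap at least $\widehat\beta_S(a)$. Both statements hold up to explicit errors in expectation that do not depend on the chain. The effective sample size is therefore governed by the mixing time *from the empirical distribution*, and it can grow faster than linearly. For the lazy walk on a discrete torus of dimension $d\ge3$, it has order $(m/t_{\rm mix})^{d/(d-2)}$ for $m$ between a multiple of the mixing time and the number of states.

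## 1 Introduction

The usual way to analyze learning from a dependent sample is to space its points so far apart that each has forgotten the previous ones. If this takes $a$ steps, a sample of size $m$ receives the guarantee of about $m/a$ independent points. This loss is unavoidable for a process that repeats each value $a$ times. That example, however, says nothing about any other process. For a given source of data, one would like to know the largest $n$ such that every class with small Rademacher complexity on $n$ independent points also generalizes on the $m$ dependent ones.

Yu [20] developed the blocking method for $\beta$-mixing sequences, and Nobel and Dembo [13] showed that such sequences inherit the i.i.d. uniform laws of large numbers. Mohri and Rostamizadeh [12] proved the Rademacher bounds that are our starting point. Later bounds cover non-stationary processes [10] and regenerative chains [3]. The blocking loss can be reduced under assumptions on the class or the loss [7, 11, 21]. Mixing can also be dispensed with by passing to sequential complexities [9, 16], which may be much larger than their i.i.d. counterparts. Other work fixes a class and asks for convergence under all ergodic processes, necessarily without a rate [1, 18]. We know of no earlier result that fixes an arbitrary chain and gives matching finite-sample upper and lower bounds over all classes.

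This paper gives such bounds for stationary Markov chains, without assuming reversibility, aperiodicity or mixing. Let $\Phi_H(S)$ be the generalization gap of a countable class $H$ of $[0,1]$-valued functions, and $\mathfrak R_n(H)$ its Rademacher complexity on $n$ independent points. Let $1\le a\le m$, and let $\widehat\beta_S(a)$ be the coefficient described in the abstract. We prove two statements.

- If $n\le m/a$, then every $H$ satisfies
$$\mathbf E\big(\Phi_H(S)-\widehat\beta_S(a)\big)_+\le 9\big(\mathfrak R_n(H)+n^{-1/2}\big)^{1/4}.$$
- If $n\ge m/a$ and $\epsilon=(m/(an))^{1/7}$, then some $H$, chosen before the sample is drawn, satisfies
$$\mathfrak R_n(H)\le7\epsilon\qquad\text{and}\qquad\mathbf E\big(\widehat\beta_S(a)-\Phi_H(S)\big)_+\le9\epsilon.$$

The coefficient has constant one in both directions. This yields an exact asymptotic formula for the worst gap among classes of vanishing complexity. It also determines the effective sample size, up to a small change of accuracy and factors that depend only on the tolerances. We do not claim that the exponents $1/4$ and $1/7$ are optimal.

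The result separates two roles of the ordinary mixing time. It is a necessary initial cost: on every chain, some class of low complexity overfits until the chain mixes in an averaged sense. It need not be paid again for each effective observation. The gap does not depend on the order of the points, so it is enough that their conditional distributions *together* cover the stationary distribution.

Our upper bounds use an adapted form of Le Cam's Poissonization inequality [17, Section 3.5]. The idea of drawing a dependent sequence from a single Poisson process comes from the method of soft local times [6, 15], and related couplings are used for smoothed data [4, 8]. Averages of conditional distributions appear in the discrepancy of [9]. Mixing at geometric times is used by Peres and Sousi [14]. The lower bound rests on the fact that the concentrated part of a transition kernel moves slowly along a stationary trajectory, which lets a small class memorize it.

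Section 2 defines the setting. Section 3 develops the components of the proofs. Section 4 proves the bounds and computes them for the torus.

## 2 Preliminaries

Observations lie in a standard Borel space $\mathcal Z$, so conditional distributions and densities of kernels have jointly measurable versions. We write $Qh=\int h\,dQ$ and $\|Q-Q'\|=\sup_A|Q(A)-Q'(A)|$.

### 2.1 Mixing from the Sample

Let $(Z_t)_{t\in\mathbb Z}$ be stationary with marginal distribution $D$. The sample is $S=(Z_1,\dots,Z_m)$, and $\widehat D_S=\frac1m\sum_{t=1}^m\delta_{Z_t}$ is its empirical distribution. Except in Sections 3.1 and 4.1, the process is a Markov chain with transition kernel $P$.

For a real number $a\ge1$ and $p=1/a$, define
$$K_a=\sum_{k\ge1}p(1-p)^{k-1}P^k .$$
This kernel runs the chain for a geometric time with mean $a$. It satisfies $DK_a=D$ and $K_a=pP+(1-p)PK_a$. For $0\le g\le1$, the last identity gives $|K_ag-PK_ag|\le p$, and hence
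$$|K_ag-P^jK_ag|\le j/a\qquad(j\ge0).\tag{1}$$

**Definition 1** (Empirical mixing)**.** *The empirical mixing coefficient and the empirical mixing time are*
$$\widehat\beta_S(a)=\|\widehat D_SK_a-D\|,\qquad \tau_m(\epsilon)=\inf\{a\ge1:\mathbf E\,\widehat\beta_S(a)\le\epsilon\},$$
*with $\inf\emptyset=\infty$.*

For $m=1$, the expected coefficient is $\beta^\circ(a)=\mathbf E\|K_a(Z_1,\cdot)-D\|$. This is the $\beta$-mixing coefficient of the chain, with a geometric lag in place of a fixed one. Thus $\tau_1$ is an ordinary mixing time, averaged over the starting point.

**Proposition 1.** *The function $a\mapsto\widehat\beta_S(a)$ is continuous and non-increasing, and*
$$\beta^\circ(a)-m/a\le\mathbf E\,\widehat\beta_S(a)\le\beta^\circ(a).$$

*Proof.* The geometric distribution is continuous in $a$ in total variation. If $a'\ge a$ and $r=a/a'$, then $K_{a'}=K_a\sum_{j\ge0}r(1-r)^jK_a^j$. The second factor is a Markov kernel preserving $D$, so it cannot increase the distance to $D$.

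The upper bound follows from convexity. For the lower bound, choose $A$, depending on $Z_1$, with $K_a(Z_1,A)-D(A)=\|K_a(Z_1,\cdot)-D\|$. By (1), $\mathbf E[K_a(Z_t,A)-D(A)]\ge\beta^\circ(a)-m/a$ for $1\le t\le m$. Now average over $t$. $\square$

### 2.2 Rademacher Complexity

A *class* is a nonempty countable set $H$ of measurable functions $h\colon\mathcal Z\to[0,1]$, to be thought of as losses. We write
$$R(h)=Dh,\qquad\widehat R_S(h)=\widehat D_Sh,\qquad\Phi_H(S)=\sup_{h\in H}\big(R(h)-\widehat R_S(h)\big).$$

**Definition 2** (Rademacher complexity)**.** *For i.i.d. points $\widetilde Z_i\sim D$ and independent uniform signs $\sigma_i$,*
$$\mathfrak R_n(H)=\frac2n\,\mathbf E\sup_{h\in H}\sum_{i=1}^n\sigma_ih(\widetilde Z_i).$$

This is the independent-sample complexity of [12], without the absolute value. It is unchanged when each $h$ is replaced by $1-h$. Averaging over leave-one-out subsamples shows that $\mathfrak R_n$ is non-increasing in $n$. Integrating out the last sign shows that $n\mathfrak R_n$ is non-decreasing.

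We use the following standard facts [2, 5]. Composition with a $k$-Lipschitz function multiplies $\mathfrak R_n$ by at most $k$. Also, $W_n=\sup_h\sum_{i\le n}(Dh-h(\widetilde Z_i))$ satisfies
$$0\le\mathbf EW_n\le n\mathfrak R_n(H),\qquad \operatorname{Var}W_n\le n/4,\qquad\mathbf Ee^{s(W_n-\mathbf EW_n)}\le e^{ns^2/8}.\tag{2}$$

**Definition 3** (Effective sample size)**.** *$N_m(\epsilon,\eta)$ is the largest integer $n\le m$ such that every class with $\mathfrak R_n(H)\le\eta$ satisfies $\mathbf E\,\Phi_H(S)\le\epsilon$. It is zero if there is no such $n$.*

## 3 Proof Components

We first compare a dependent sequence with an independent sample when the *sum* of its conditional distributions is controlled. We then split $K_a$ into a diffuse part, to which this comparison will be applied, and a concentrated part, which can be memorized.

### 3.1 Comparison with an Independent Sample

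Let $\kappa=1-1/e$. For a finite measure $\Lambda$, let $\Pi_\Lambda$ be a Poisson point process with intensity $\Lambda$.

**Lemma 1.** *Let $X_1,\dots,X_r$ be random measures adapted to a filtration $(\mathcal F_i)$, each equal to zero or to a unit point mass. Put $Q_i=\mathbf E[X_i\mid\mathcal F_{i-1}]$, and suppose that $\sum_iQ_i\le nD$ almost surely. Then, for every convex non-decreasing $\varphi\colon\mathbb R\to[0,\infty)$,*
$$\mathbf E\,\varphi\Big(\kappa\sup_{h\in H}\sum_i(Q_i-X_i)h\Big)\le\mathbf E\,\varphi\Big(\sup_{h\in H}(nD-\Pi_{nD})h\Big).$$

*Proof.* For a finite signed measure $x$ and a finite measure $\Lambda$, define
$$\Psi(x,\Lambda)=\mathbf E\,\varphi\Big(\sup_h(x+\Lambda-\Pi_\Lambda)h\Big).$$
Fix a measure $Q\le\Lambda$ of mass at most one. Let $X$ be zero or a point mass, with mean $Q$; this determines its law. We can realize $\Pi_Q$ as $\sum_{l=1}^JX^{(l)}$, where the $X^{(l)}$ are i.i.d., $X^{(1)}=X$, and $J$ is an independent Poisson variable of mean one. Since $\Pr[J\ge1]=\kappa$ and $\mathbf E(J-1)_+=1-\kappa$,
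$$\mathbf E[Q-\Pi_Q\mid X]=\kappa(Q-X).$$
The process $\Pi_\Lambda$ is distributed as the sum of independent processes $\Pi_Q$ and $\Pi_{\Lambda-Q}$. Jensen's inequality therefore gives
$$\mathbf E\,\Psi\big(x+\kappa(Q-X),\Lambda-Q\big)\le\Psi(x,\Lambda).$$
Applied conditionally on $\mathcal F_{i-1}$, this shows that
$$\Psi_i=\Psi\Big(\kappa\sum_{l\le i}(Q_l-X_l),\ nD-\sum_{l\le i}Q_l\Big)$$
is a supermartingale. The right-hand side of the lemma is $\Psi_0$. By Jensen's inequality, the left-hand side is at most $\mathbf E\Psi_r$. $\square$

**Proposition 2.** *Let $Y_1,\dots,Y_r$ be adapted $\mathcal Z$-valued variables. Let $g_i\ge0$ be $\mathcal F_{i-1}$-measurable random functions such that the measure $g_iD$ is at most the conditional law of $Y_i$ given $\mathcal F_{i-1}$. For every integer $n\ge1$ there is a random variable $M$, on an extension of the probability space, such that for all $h\in H$,*
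$$\sum_{i:\,Dg_i>0}h(Y_i)\ge\int\min\Big(\sum_ig_i,\,n\Big)h\,dD-M.$$
*Moreover, for all $s\ge0$,*
$$\mathbf EM_+\le2n\big(\mathfrak R_n(H)+n^{-1/2}\big),\qquad \mathbf Ee^{s\kappa M}\le2e^{sn\mathfrak R_n(H)+5ns^2/8}.$$

*Proof.* Define $g_i'=\min(g_i,\,n-\sum_{l<i}g_l')$ recursively, so that $\sum_ig_i'=\min(\sum_ig_i,n)$. Put $Q_i=g_i'D$. Using independent randomness, retain $Y_i$ with probability equal to the density, at $Y_i$, of $Q_i$ with respect to the conditional law of $Y_i$. Let $X_i=\delta_{Y_i}$ if the point is retained, and $X_i=0$ otherwise. In the filtration enlarged by these decisions, $X_i$ has conditional mean $Q_i$. Since $h\ge0$, the first inequality holds with $M=\sup_h\sum_i(Q_i-X_i)h$.

Write $\Pi_{nD}=\sum_{i\le\xi}\delta_{\widetilde Z_i}$, where $\xi$ is an independent Poisson variable of mean $n$. Then
$$\sup_h(nD-\Pi_{nD})h\le W_n+(n-\xi)_+.$$
We have $\mathbf E(n-\xi)_+\le\sqrt n/2$ and $\mathbf Ee^{s(n-\xi)_+}\le1+e^{n(e^{-s}-1+s)}\le2e^{ns^2/2}$. By (2), $\mathbf E(W_n)_+\le n\mathfrak R_n(H)+\sqrt n/4$. Apply Lemma 1 with $\varphi(u)=u_+$ and with $\varphi(u)=e^{su}$, and use (2) and $1/\kappa<2$. $\square$

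### 3.2 Diffuse and Concentrated Parts

In this section and the next, fix $1\le a\le m$, $L>0$ and $\rho\in(0,1]$. Write $K=K_a$ and $\mu=m/a$.

Let $K^{\rm hi}(x,\cdot)$ be the positive part of the signed measure $K(x,\cdot)-LD$. Let $c(x)$ be its mass, and let $A_x$ be the positive set of a jointly measurable Hahn decomposition. The remainder $K^{\rm lo}=K-K^{\rm hi}$ has a density $k(x,z)\in[0,L]$ with respect to $D$. For every set $A$,
$$K(x,A)-LD(A)\le K^{\rm hi}(x,A)\le c(x),\tag{3}$$
with equalities for $A=A_x$. In particular, $D(A_x)\le1/L$.

Put $b=\lfloor\rho a\rfloor$. Cut $\{1,\dots,m\}$ into $w=\lceil m/(b+1)\rceil$ *windows* of at most $b+1$ consecutive times. Then
$$w\le\mu/\rho+1\le2\mu/\rho.\tag{4}$$
The next lemma shows that the set $A_{Z_s}$ keeps carrying the concentrated part for the length of a window.

**Lemma 2.** *For $s\le t\le s+b$, we have $\mathbf E\,K^{\rm hi}(Z_t,A_{Z_s}^c)\le\rho$. Moreover, $\mathbf E\Delta_s\le4\sqrt\rho$, where*
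$$\Delta_s=\max_{s\le t\le s+b}\big(c(Z_s)-K(Z_t,A_{Z_s})\big)_+ .$$

*Proof.* Put $A=A_{Z_s}$ and $y_t=K(Z_t,A)$. Let $\mathbf E_t$ denote expectation given the chain up to time $t$. By (1) and the Markov property,
$$|\mathbf E_ty_u-y_t|\le\rho\qquad(s\le t\le u\le s+b).\tag{5}$$
Also, $y_s-LD(A)=c(Z_s)$. By (3), (5) and stationarity,
$$\mathbf E\,K^{\rm hi}(Z_t,A^c)\le\mathbf E\,c(Z_t)-\mathbf E[y_t-LD(A)]\le\rho.$$

For the second claim, let $v=(y_{s+b}-LD(A))_+$. Then $0\le v\le c(Z_{s+b})$ by (3), and $\mathbf E_sv\ge c(Z_s)-\rho$ by (5). Using stationarity again,
$$\mathbf E(v-c(Z_s))^2\le2\,\mathbf E\,c(Z_s)^2-2\,\mathbf E\big[c(Z_s)(c(Z_s)-\rho)\big]\le2\rho.$$
Since $v\le y_{s+b}$, inequality (5) gives $c(Z_s)-y_t\le\rho+\mathbf E_t[c(Z_s)-v]$. The last term is a martingale in $t$. Doob's $L^2$ inequality yields $\mathbf E\Delta_s\le\rho+2\sqrt{2\rho}\le4\sqrt\rho$. $\square$

It follows that the concentrated part does little to cover $D$.

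**Lemma 3.** *Let $f_S=\frac1m\sum_{t=1}^mk(Z_t,\cdot)$ and $\Gamma_S=\int(1-f_S)_+\,dD$. Then*
$$\mathbf E\big(\Gamma_S-\widehat\beta_S(a)\big)_+\le w/L+\rho.$$

*Proof.* Let $A$ be the union of the sets $A_{Z_s}$ over the first times $s$ of the windows, and let $B=\{f_S<1\}\setminus A$. Then
$$\Gamma_S\le D(A)+D(B)-\widehat D_SK^{\rm lo}(B)\le w/L+\widehat\beta_S(a)+\widehat D_SK^{\rm hi}(A^c).$$
By Lemma 2, the last term has expectation at most $\rho$. $\square$

### 3.3 Memorizing the Concentrated Part

We now construct sets that capture almost all of the weight $c$ along the trajectory, but little of an independent sample.

**Lemma 4.** *Let $\theta\in(0,1]$ and $\gamma=\sqrt{3w/(L\theta)}$. There is a finite, non-random family $\mathcal U$ of measurable sets such that, for every $n$,*
$$\max_{U\in\mathcal U}D(U)\le\gamma,\qquad\mathbf E\max_{U\in\mathcal U}\frac1n\sum_{i=1}^n1_U(\widetilde Z_i)\le\sqrt{\frac wn+\gamma^2},$$
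*and*
$$\mathbf E\min_{U\in\mathcal U}\widehat D_S(c\,1_{U^c})\le2\theta+4\sqrt\rho.$$

*Proof.* Define the symmetric set
$$G=\{(x,y):K(y,A_x)\ge\theta\ \text{ or }\ K(x,A_y)\ge\theta\}.$$
Since $\int K(y,A_x)\,D(dy)=D(A_x)\le1/L$, Markov's inequality gives $(D\otimes D)(G)\le2/(L\theta)$.

We first discretize $G$. Identify $\mathcal Z$ with a Borel subset of $[0,1)$. By inner regularity of the sum of the laws of the pairs $(Z_s,Z_t)$, there is a symmetric compact set $G_0\subseteq G$ such that the event
$$\mathcal E=\{(Z_s,Z_t)\notin G\setminus G_0\text{ for all }1\le s,t\le m\}$$
has probability at least $1-\theta$. The union of the dyadic squares of level $j$ that meet $G_0$ decreases to $G_0$ as $j\to\infty$. Fix a level at which this union, $G_1$, has $(D\otimes D)(G_1)\le3/(L\theta)$.

Call a set $C$ a *clique* if it is a union of dyadic intervals of this level and $C\times C\subseteq G_1$. Let $\mathcal U$ consist of all unions of at most $w$ cliques. Each $U\in\mathcal U$ is a disjoint union of $w$ possibly empty cliques $C_i$. Thus, for every probability measure $Q$,
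$$Q(U)^2\le w\sum_iQ(C_i)^2\le w\,(Q\otimes Q)(G_1).$$
Taking $Q=D$ proves the first claim. If $Q$ is the empirical distribution of $n$ independent points, then $\mathbf E(Q\otimes Q)(G_1)\le1/n+3/(L\theta)$. Jensen's inequality then proves the second claim.

For the third, call a time $s$ *active* if $c(Z_s)-\Delta_s\ge\theta$. If $s\le t$ are active times in the same window, then $K(Z_t,A_{Z_s})\ge\theta$, so $(Z_s,Z_t)\in G$. This includes the case $s=t$. On $\mathcal E$, the dyadic intervals containing the active points of a window therefore form a clique, and some $U\in\mathcal U$ contains all the active points. Every other time satisfies $c(Z_s)<\theta+\Delta_s$. Hence the minimum in the third claim is at most $\theta+\frac1m\sum_s\Delta_s$ on $\mathcal E$, and at most one elsewhere. Lemma 2 completes the proof. $\square$

### 3.4 Binary Classes

The following rounding argument extends the lower bound to zero-one losses.

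**Lemma 5.** *Let $H$ be a class and $x=\mathfrak R_n(H)+n^{-1/2}$. There is a class $H'$ of indicator functions with $\mathfrak R_n(H')\le10x^{1/3}$ and $\Phi_{H'}(S)\ge\Phi_H(S)-2x^{1/3}$ for every $S$.*

*Proof.* If $x>1$, take $H'=\{0\}$. Otherwise let $q=\lceil x^{-2/3}\rceil$. Call $t\in\{0,1/q,\dots,(q-1)/q\}$ *admissible* for $h$ if $D(|h-t|<1/q)\le2/\sqrt q$. These $q$ probabilities sum to at most two, so fewer than $\sqrt q$ thresholds are inadmissible. Let $H'$ consist of zero and all $1_{\{h>t\}}$ with $h\in H$ and $t$ admissible for $h$. The average of $1_{\{h>t\}}$ over all $q$ thresholds lies between $h$ and $h+1/q$. Therefore $\Phi_{H'}\ge\Phi_H-1/q-1/\sqrt q$.

The shifts $h-t$, with $h\in H$ and $t\in\{0,1/q,\dots,1\}$, have complexity at most $x$. The functions $\phi(u)=\min(1,qu_+)$ and $\psi(u)=(1-q|u|)_+$ are $q$-Lipschitz, and $0\le1_{\{u>0\}}-\phi(u)\le\psi(u)$. The functions $\phi(h-t)$, which include zero, have complexity at most $qx$. By symmetrization, the largest empirical mean of $\psi(h-t)$ over admissible pairs, on $n$ independent points, has expectation at most $2/\sqrt q+qx$. Hence $\mathfrak R_n(H')\le3qx+4/\sqrt q\le10x^{1/3}$. $\square$

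## 4 Generalization Bounds and Their Converse

### 4.1 General Bounds

We begin with a consequence of Proposition 2 that does not need the Markov property. Let $m=a\mu$ with $a$ and $\mu$ integers. Let $P_t$ be the conditional law of $Z_t$ given $(Z_s)_{s\le t-a}$, and define
$$\overline\beta(a)=\frac1a\sum_{j=1}^a\Big\|\frac1\mu\sum_{i=0}^{\mu-1}P_{j+ia}-D\Big\|.$$
By convexity, $\mathbf E\overline\beta(a)$ is at most the usual mixing coefficient $\beta(a)$.

**Theorem 1** (Stationary processes)**.** *For every stationary process, class $H$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $h\in H$ satisfy*
$$R(h)\le\widehat R_S(h)+\overline\beta(a)+2\mathfrak R_\mu(H)+3\sqrt{\frac{\log(2/\delta)}\mu}.$$
*Also, $\mathbf E\,\Phi_H(S)\le\mathbf E\overline\beta(a)+2\mathfrak R_\mu(H)+2/\sqrt\mu$.*

*Proof.* For each $j$, apply Proposition 2 with $n=\mu$ to the points $Z_{j+ia}$, conditioning each on the process up to $a$ steps earlier. Take for $g_i$ the density of the absolutely continuous part of $P_{j+ia}$, and call the resulting variable $M_j$. The $j$th distance in the definition of $\overline\beta(a)$ equals $\int(1-\frac1\mu\sum_ig_i)_+\,dD$. Averaging over $j$ gives
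$$\Phi_H(S)\le\overline\beta(a)+\overline M/\mu,\qquad\overline M=\frac1a\sum_jM_j.$$
The bound in expectation follows. By convexity, $\overline M$ satisfies the exponential bound of Proposition 2. Chernoff's bound then gives $\Pr[\kappa\overline M/\mu>\mathfrak R_\mu(H)+u]\le2e^{-2\mu u^2/5}$. Set this equal to $\delta$ and use $\sqrt{5/2}<3\kappa$. $\square$

The bound of [12] requires $\beta(a)$ to be of order at most $\delta/\mu$. In that case, Markov's inequality gives $\overline\beta(a)=O(1/\mu)$ with probability $1-\delta$. Theorem 1 can remain informative even when $\beta(a)$ is close to one.

### 4.2 Matching Bounds for Markov Chains

The next two theorems are our main results.

**Theorem 2** (Upper bound)**.** *For every stationary Markov chain, real $a\ge1$, integer $1\le n\le m/a$ and class $H$,*
$$\mathbf E\big(\Phi_H(S)-\widehat\beta_S(a)\big)_+\le9\big(\mathfrak R_n(H)+n^{-1/2}\big)^{1/4}.$$

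*Proof.* Let $\epsilon=(\mathfrak R_n(H)+n^{-1/2})^{1/4}$. We may assume $\epsilon\le1$. Use the notation of Section 3.2 with
$$\rho=\epsilon,\qquad L=\mu/\epsilon^2,\qquad n'=\lceil\mu/\epsilon^3\rceil.$$
For $1\le t\le m$, define functions $u_t=\min\big(k(Z_t,\cdot),\,m-\sum_{s<t}u_s\big)$ recursively. Set $u_t=0$ for $t>m$. Then $u_t$ depends only on $Z_1,\dots,Z_t$, takes values in $[0,L]$, and
$$\sum_tu_t=m\min(f_S,1).$$

Mark each time $t\ge1$ with probability $1/a$, independently of the other times and of the chain. Let $\chi_t$ be the indicator of a mark, and let $t_1<t_2<\cdots$ be the marked times. Given the marks and the chain up to time $t_i$, the point $Y_i=Z_{t_{i+1}}$ has law $K(Z_{t_i},\cdot)\ge u_{t_i}D$. We can therefore apply Proposition 2 to $Y_1,\dots,Y_m$, with $g_i=u_{t_i}$ and with $n'$ in place of $n$.

At most one index $i$ has $t_i\le m<t_{i+1}$. Writing $g=\sum_t\chi_tu_t$, we obtain for all $h\in H$
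$$\sum_{t=1}^m\chi_th(Z_t)\ge\int gh\,dD-\int(g-n')_+\,dD-M-1.\tag{6}$$
Let $\mathbf E'$ denote expectation conditional on the entire chain. The left-hand side of (6) has conditional mean $\mu\widehat R_S(h)$. Pointwise on $\mathcal Z$,
$$\mathbf E'g=\mu\min(f_S,1),\qquad\mathbf E'g^2\le\mu^2+\frac1a\sum_tu_t^2\le\mu^2+\mu L.$$
Since $(g-n')_+\le g^2/(4n')$, applying $\mathbf E'$ to (6) yields
$$\Phi_H(S)\le\Gamma_S+\frac{\mu+L}{4n'}+\frac{\mathbf E'M_+}\mu+\frac1\mu.$$

By Lemma 3 and (4), $\mathbf E(\Gamma_S-\widehat\beta_S(a))_+\le3\epsilon$. The second term is at most $\epsilon/2$. As $n'\ge n$, Proposition 2 gives $\mathbf EM_+\le2n'\epsilon^4\le4\mu\epsilon$. Finally, $1/\mu\le1/n\le\epsilon$. The four errors sum to less than $9\epsilon$. $\square$

**Theorem 3** (Lower bound)**.** *Consider any stationary Markov chain. Let $1\le a\le m$, let $n\ge m/a$ be an integer, and put $\epsilon=(m/(an))^{1/7}$. There is a class $H$, depending on the law of the chain and on $m,a,n$ but not on $S$, such that*
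$$\mathfrak R_n(H)\le7\epsilon\qquad\text{and}\qquad\mathbf E\big(\widehat\beta_S(a)-\Phi_H(S)\big)_+\le9\epsilon.$$

*Proof.* Apply Lemma 4 with
$$\theta=\epsilon,\qquad\rho=\epsilon^2,\qquad L=\mu/\epsilon^5.$$
By (4) and $n=\mu/\epsilon^7$, we have $\gamma^2\le6\epsilon^2$, $w/n\le2\epsilon^2$ and $L/n=\epsilon^2$. Let $\mathcal A$ be a countable algebra generating the Borel sets. Define
$$f_{B,U}(x)=K^{\rm lo}(x,B)+c(x)1_U(x),\qquad H=\{1-f_{B,U}:B\in\mathcal A,\ U\in\mathcal U\}.$$
These functions take values in $[0,1]$, because $K^{\rm lo}(x,\mathcal Z)=1-c(x)$.

We bound the complexities of the two summands separately. The first contributes at most
$$\frac2n\int\mathbf E\Big(\sum_i\sigma_ik(\widetilde Z_i,z)\Big)_+D(dz)\le\Big(\frac1n\iint k^2\,dD\,dD\Big)^{1/2}\le\sqrt{L/n}=\epsilon.$$
Here we used the symmetry of the sum, the Cauchy–Schwarz inequality and $k^2\le Lk$. By Lemma 4, the second contributes at most $2\sqrt{w/n+\gamma^2}\le2\sqrt8\,\epsilon$. Thus $\mathfrak R_n(H)\le7\epsilon$.

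For the gap, note that $K^{\rm lo}(x,B)+c(x)\ge K(x,B)$ and $DK^{\rm lo}\le DK=D$. Hence
$$\widehat D_Sf_{B,U}\ge\widehat D_SK(B)-\widehat D_S(c\,1_{U^c}),\qquad Df_{B,U}\le D(B)+\gamma.$$
The supremum of $\widehat D_SK(B)-D(B)$ over the generating algebra $\mathcal A$ is $\widehat\beta_S(a)$. Optimizing over $B$ and $U$ gives
$$\Phi_H(S)\ge\widehat\beta_S(a)-\gamma-\min_{U\in\mathcal U}\widehat D_S(c\,1_{U^c}).$$
By Lemma 4, the two subtracted terms have total expectation at most $(\sqrt6+6)\epsilon\le9\epsilon$. $\square$

### 4.3 Effective Sample Size

The error terms in these theorems do not depend on the chain. We can therefore let the chain and its state space vary with the sample size.

**Corollary 1** (Exact worst-case gap)**.** *For each $k$, let $S_k$ be a sample of size $m_k$ from a stationary Markov chain, and let $n_k\le m_k$ be integers tending to infinity. Then*
$$\max_{(H_k):\ \mathfrak R_{n_k}(H_k)\to0}\ \limsup_{k\to\infty}\mathbf E\,\Phi_{H_k}(S_k)=\lim_{C\to\infty}\limsup_{k\to\infty}\mathbf E\,\widehat\beta_{S_k}(Cm_k/n_k).$$
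*The maximum is attained by classes of indicator functions.*

*Proof.* The limit on the right exists by Proposition 1; call it $\beta^*$. Fix $C\ge1$ and put $n_k'=\lfloor n_k/C\rfloor$. If $\mathfrak R_{n_k}(H_k)\to0$, then $\mathfrak R_{n'_k}(H_k)\le(n_k/n_k')\mathfrak R_{n_k}(H_k)\to0$. Apply Theorem 2 with $a=Cm_k/n_k$ and $n=n_k'$, and let $C\to\infty$. This bounds the left-hand side by $\beta^*$.

Conversely, choose $k_1<k_2<\cdots$ such that, for $k=k_j$, we have $n_k\ge j$ and $\mathbf E\,\widehat\beta_{S_k}(jm_k/n_k)\ge\beta^*-1/j$. For these indices, apply Theorem 3 with $a=jm_k/n_k$ and $n=n_k$, so that $\epsilon=j^{-1/7}$. Then apply Lemma 5. For all other indices, take $H_k=\{0\}$. $\square$

In particular, all classes of vanishing complexity at size $n_k$ generalize on the dependent samples if and only if the right-hand side is zero. The finite-sample form is as follows.

**Corollary 2** (Effective sample size)**.** *Let $0<\zeta<\epsilon<1$ and $0<\eta\le(\zeta/11)^4$. For every stationary Markov chain and every $m$,*
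$$\frac m{\tau_m(\epsilon-\zeta)}-\frac2{\eta^2}\ \le\ N_m(\epsilon,\eta)\ \le\ \Big(\frac7\eta\Big)^7\max\Big\{1,\frac m{\tau_m(\epsilon+\zeta)}\Big\}.$$

*Proof.* Let $a=\tau_m(\epsilon-\zeta)$ and $n=\lfloor m/a\rfloor$. If $n<\eta^{-2}$, the lower bound is trivial. Otherwise, by Proposition 1 and Theorem 2, $\mathfrak R_n(H)\le\eta$ implies $\mathbf E\,\Phi_H(S)\le\epsilon-\zeta+9(2\eta)^{1/4}\le\epsilon$. Thus $N_m(\epsilon,\eta)\ge n$.

For the upper bound, let $C=(7/\eta)^7$ and suppose that $n=N_m(\epsilon,\eta)\ge C$. Then $a=Cm/n$ lies in $[1,m]$. Theorem 3 provides a class with $\mathfrak R_n(H)\le\eta$, and therefore
$$\mathbf E\,\widehat\beta_S(a)\le\mathbf E\,\Phi_H(S)+9\eta/7\le\epsilon+\zeta.$$
Hence $\tau_m(\epsilon+\zeta)\le Cm/n$. $\square$

Taking $a=m$ shows that some form of mixing is necessary.

**Corollary 3** (Necessity of mixing)**.** *For every stationary Markov chain and all integers $m,n\ge1$, some class with $\mathfrak R_n(H)\le7n^{-1/7}$ satisfies*
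$$\mathbf E\,\Phi_H(S)\ge\sup_{a\ge m}\big(\beta^\circ(a)-m/a\big)-9n^{-1/7}.$$

*Proof.* Apply Theorem 3 with $a=m$, and then Proposition 1. $\square$

For example, let $n$ be a large absolute constant. Whenever $m<\tau_1(1/2)/8$, there is a class whose expected gap is at most $1/100$ on $n$ independent points and at least $1/4$ on the trajectory.

### 4.4 Reversible Chains and the Torus

Consider a finite irreducible reversible chain with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge0$. Its relaxation times are $T_j=1/(1-\lambda_j)$ for $j\ge2$. Define
$$F(a)=\sum_{j\ge2}T_je^{-a/T_j}.$$

**Proposition 3.** *Let $1\le u\le a$ be integers, and let $Q$ be the empirical distribution of $r$ points of this stationary chain at spacing $u$. Then $\mathbf E\|QP^a-D\|\le\sqrt{F(a)/(2ru)}$. Consequently, for an absolute constant $C$, every class of indicator functions with VC-dimension $V\ge1$ satisfies*
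$$\mathbf E\,\Phi_H(S)\le C\min_{a\in\{1,2,\dots\}}\sqrt{\frac{Va+F(a)}m}.$$

*Proof.* Let $e_j$ be eigenfunctions orthonormal in $L^2(D)$. Summing covariances gives $\mathbf E(Qe_j)^2\le2/(r(1-\lambda_j^u))$. By the Cauchy–Schwarz inequality,
$$4\,\mathbf E\|QP^a-D\|^2\le\sum_{j\ge2}\lambda_j^{2a}\,\mathbf E(Qe_j)^2\le\frac2r\sum_{j\ge2}\lambda_j^a\frac{\lambda_j^u}{1-\lambda_j^u}\le\frac{2F(a)}{ru}.$$
The last step uses $\lambda_j\le e^{-1/T_j}$ and $e^x-1\ge x$.

If $a$ divides $m$, taking $u=a$ gives $\mathbf E\overline\beta(a)\le\sqrt{F(a)/(2m)}$. Combine this with Theorem 1 and the standard bound $\mathfrak R_\mu(H)\le C\sqrt{V/\mu}$ [2]. For other $a\le m$, discard fewer than $a$ points, which changes the gap by at most $a/m$ and leaves at least $m/2$ points. For $a>m$ the bound is trivial. $\square$

The lazy simple random walk on the torus $(\mathbb Z/\ell\mathbb Z)^d$ has mixing time of order $\ell^2$. Blocking therefore credits a trajectory with at most about $m/\ell^2$ independent points. Its true value is a higher power of this number.

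**Corollary 4** (Torus)**.** *Consider the stationary lazy walk on this torus, with $d\ge3$. Fix $\epsilon\in(0,1)$, and fix $\eta>0$ sufficiently small in terms of $\epsilon$. For $C\ell^2\le m\le\ell^d$,*
$$N_m(\epsilon,\eta)\asymp(m/\ell^2)^{d/(d-2)},$$
*where $C$ and the implied constants depend only on $d,\epsilon,\eta$. Moreover, for all $m$, every class of indicator functions with VC-dimension $V\ge1$ satisfies*
$$\mathbf E\,\Phi_H(S)\le C_d\sqrt{\ell^2V^{1-2/d}/m}.$$

*Proof.* The relaxation times are of order $\ell^2/|k|^2$, for nonzero integer vectors $k\in(-\ell/2,\ell/2]^d$. Comparison with an integral gives $F(a)\le C_d\ell^da^{1-d/2}$. Since $V\le\ell^d$, the choice $a=\lceil\ell^2V^{-2/d}\rceil$ in Proposition 3 proves the second claim.

Put $a_0=(\ell^d/m)^{2/(d-2)}$, which lies in $[1,m]$. Then $m/a_0=(m/\ell^2)^{d/(d-2)}$. By Corollary 2, it suffices to show that $\tau_m(\epsilon')\asymp a_0$ for each fixed $\epsilon'\in(0,1)$.

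A geometric time of mean $a$ is less than an integer $j$ with probability at most $j/a$. Proposition 3 with $u=1$ therefore gives
$$\mathbf E\,\widehat\beta_S(a)\le j/a+\mathbf E\|\widehat D_SP^j-D\|\le j/a+C_d(a_0/j)^{(d-2)/4}.$$
Take $j$ to be a large multiple of $\lceil a_0\rceil$, and $a$ a large multiple of $j$. This proves $\tau_m(\epsilon')=O(a_0)$.

For the reverse bound, let $1\le a\le m$, and cut the sample into at most $2m/a$ segments of at most $\lceil a\rceil$ times. For $s\ge1$, let $A$ be the union of the balls of radius $s\sqrt a$ around the first points of the segments. The mean squared displacement of the walk is at most its expected number of steps, so $\mathbf E\,\widehat D_SK_a(A^c)\le2/s^2$. Counting points gives $D(A)\le2(3s)^d(a/a_0)^{(d-2)/2}$. Thus
$$\mathbf E\,\widehat\beta_S(a)\ge1-2/s^2-2(3s)^d(a/a_0)^{(d-2)/2}.$$
For a large fixed $s$, this exceeds $\epsilon'$ whenever $a/a_0$ is below a small constant. Together with $\tau_m\ge1$, this proves $\tau_m(\epsilon')=\Omega(a_0)$. $\square$

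The replacement of $d$ by $d-2$ is known for Wasserstein distances between the occupation measure of a diffusion and its stationary law [19]. Corollary 4 exhibits this gain for arbitrary classes, with no regularity assumption on the hypotheses. For VC classes it replaces the factor $V$ of a mixing-time bound by $V^{1-2/d}$.

## 5 Conclusion

For every stationary Markov chain, we identified the worst generalization gap among bounded classes of small i.i.d. Rademacher complexity. Up to explicit errors, it is the distance to stationarity of the chain restarted from its own sample. At fixed accuracy, this determines the effective sample size in terms of the empirical mixing time. The extremal classes combine two ways of overfitting: fitting the slow directions of the chain, and memorizing short pieces of the path.

The converse uses the Markov property, and the error terms in the matching bounds are polynomial. It remains open to determine their optimal exponents, and to find a comparably explicit formula when the hypotheses see only part of the state.
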